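\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A Short Proof of the Multi-action Lower Bound for Simple Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By following the sign of one number per vertex, we give a short proof that simple policy iteration takes exactly $(3+k)2^{N/2-3}-2$ iterations on the $N$-state, $k$-action MDPs of Consul, Dedhia, Ashutosh and Khirwadkar.
\end{abstract}

\section{\textbf{Introduction}}

Simple Policy Iteration (SPI) solves a Markov Decision Process (MDP) by repeatedly changing the action at the improvable state of highest index. Melekopoglou and Condon \cite{MC} proved that it can need exponentially many iterations with two actions. Consul et al.\ \cite{CDAK} extended their example to $k$ actions and found the exact iteration count. The proof in \cite{CDAK} has sixteen numbered statements. It introduces a complementary family of MDPs, reduces both families to smaller instances, and solves two coupled recurrences. Ashutosh et al.\ \cite{ACDKSK} later published an $\Omega(k\cdot 2^n)$ bound, which they describe as a generalization of both the construction and the proof in \cite{MC}.

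We obtain the exact count, for the same MDPs and switching rule as \cite{CDAK}, from one identity and one induction. Each vertex repeatedly walks from the worse of two values to the better one. Whichever of the two is better, the vertex is first below their midpoint, then on it, then above it, and this makes the next vertex walk there and back. The argument takes place within one run on one MDP. It needs no complementary family, rescaling of sinks, reductions or coupled recurrences, and no separate analysis of $n=2$.

Several ingredients are known. The identity is the $k$-action form of a product formula in \cite{MC}. The ranking of the actions at vertex 1, and the tie that action $k-1$ creates at higher vertices, appear in \cite{CDAK}. The back-and-forth pattern is that of the reflected Gray code, familiar from the Klee--Minty cube \cite{KM} and used for MDPs in \cite{FS}. Our contribution is the vertex-by-vertex count in Lemma~\ref{lem:double}.

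Sections II and III fix terminology, Sections IV and V specify the MDPs and the rule, and Section VI works an example. The proof is in Section VII.

\section{\textbf{Background}}

We consider finite undiscounted MDPs with acyclic transition graphs, in which the only reward is the value of the sink that is eventually reached. A policy $\pi$ selects an action at each non-sink state. Its value $V(u)$ is the expected value of the sink reached from $u$. In particular, at a sink $V$ is the sink's own value. The action value $Q(u,a)$ is the expectation of $V$ at the successor of $u$ under action $a$, so $V(u)=Q(u,\pi(u))$.

\subsection{\textbf{Policy Iteration}}

An action $a$ is \emph{improving} at $u$ if $Q(u,a)>V(u)$, and $u$ is \emph{improvable} if it has such an action. Policy iteration switches to improving actions until none remains. A policy is optimal if and only if it has no improvable state \cite{Put}. This standard fact serves only to identify stopping with reaching an optimal policy.

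\section{\textbf{Notation}}

We write $S_s$ for the current action at vertex $s$. Time $t$ refers to the policy after $t$ switches. The dependence of $S_s$, $V$ and $Q$ on time is left implicit.

\section{\textbf{MDP Construction}}

Let $n\ge2$ and $k\ge3$, and fix probabilities
\[
0=p_1<p_2<\dots<p_{k-1}=1 .
\]
The MDP $\mathcal F(n,k)$ of \cite{CDAK} has $N=2n+2$ states: state vertices $1,\dots,n$, average vertices $1',\dots,n'$, a sink $0$ of value $-1$, and a sink $0'$ of value $0$. The actions $0,\dots,k-1$ act as follows.
\begin{itemize}
\item Vertex $1'$ moves to $0'$. For $1\le s<n$, vertex $(s+1)'$ moves to $s-1$ or to $s'$, each with probability $\frac12$. These moves ignore the action, so average vertices are never improvable.
\item At a state vertex $s$, action $0$ leads to $s-1$.
\item At a state vertex $s<n$, action $a\ge1$ leads to $(s+1)'$ with probability $p_a$, and to $s'$ otherwise.
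\item At vertex $n$, every action $a\ge1$ leads to $n'$.
\end{itemize}
The graph is acyclic, and no state vertex can reach a state vertex of higher index.

\section{\textbf{Simple Policy Iteration}}

SPI starts from $S_1=\dots=S_n=0$. Each iteration takes the highest improvable vertex and switches it to its highest improving action. A switch at $s$ raises $V(s)$ and preserves $V(1),\dots,V(s-1)$. Thus $(V(1),\dots,V(n))$ increases lexicographically, no policy repeats, and the run is finite. Let $\mathcal N(n,k)$ be its number of switches. The result of \cite{CDAK} that we prove is
\[
\mathcal N(n,k)=(3+k)2^{n-2}-2 .
\]

\section{\textbf{Example}}

The quantity to follow is the \emph{gap} at vertex $s$,
\[
D_s=V(s')-V(s-1).
\]
Table~\ref{tab:run} shows the run on $\mathcal F(3,3)$. Under each block of $+$ signs or of $-$ signs of $D_s$, the gap $D_{s+1}$ is positive, then zero, then negative. The proof does not rely on the table.

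\begin{table}[htbp]
\centering
\caption{Actions and signs of the gaps for $n=3$, $k=3$}
\label{tab:run}
\setlength{\tabcolsep}{4.5pt}
\begin{tabular}{|c|ccccccccccc|}
\hline
$t$   &0&1&2&3&4&5&6&7&8&9&10\\
\hline
$D_1$ &$+$&$+$&$+$&$+$&$+$&$+$&$+$&$+$&$+$&$+$&$+$\\
$S_1$ &0&0&0&0&0&2&1&1&1&1&1\\
\hline
$D_2$ &$+$&$+$&$+$&$+$&$+$&$0$&$-$&$-$&$-$&$-$&$-$\\
$S_2$ &0&0&2&1&1&1&1&1&2&0&0\\
\hline
$D_3$ &$+$&$+$&$0$&$-$&$-$&$0$&$+$&$+$&$0$&$-$&$-$\\
$S_3$ &0&2&2&2&0&0&0&2&2&2&0\\
\hline
\end{tabular}
\end{table}

\section{\textbf{Proof}}

Put $w_0=0$ and $w_a=1-p_a/2$ for $a\ge1$, so that
\begin{equation}\label{eq:order}
0=w_0<\tfrac12=w_{k-1}<\dots<w_1=1 .
\end{equation}

\begin{lem}[Gaps]\label{lem:gap}
Under every policy, $D_1=1$, and for $s<n$,
\begin{align}
Q(s,a)&=V(s-1)+w_aD_s, \label{eq:Q}\\
D_{s+1}&=\big(\tfrac12-w_{S_s}\big)D_s. \label{eq:D}
\end{align}
In particular, each $D_s$ depends only on $S_1,\dots,S_{s-1}$.
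\end{lem}

\begin{proof}
We have $D_1=0-(-1)=1$. The values of the vertices $s-1$, $(s+1)'$ and $s'$ are $V(s-1)$ plus $0$, $D_s/2$ and $D_s$, respectively. Averaging over the successors under action $a$ gives \eqref{eq:Q}. Subtracting $V(s)=Q(s,S_s)$ from $V((s+1)')$ gives \eqref{eq:D}.
\end{proof}

At vertex $n$ we have $Q(n,a)=Q(n,0)+D_n$ for all $a\ge1$. Together with \eqref{eq:Q}, this shows that a vertex with zero gap is not improvable. For a nonzero gap, \eqref{eq:order} and \eqref{eq:Q} give the following \emph{paths}, in which each arrow points to the highest improving action and the last action admits no improvement:
\[
\begin{array}{c|c|c}
 & s<n & s=n\\ \hline
D_s>0 & 0\to k-1\to k-2\to\dots\to1 & 0\to k-1\\
D_s<0 & 1\to k-1\to 0 & k-1\to0
\end{array}
\]
A \emph{phase} of $s$ is a maximal interval of times on which $D_s$ has one fixed nonzero sign.

\begin{lem}[Doubling]\label{lem:double}
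For $1\le s\le n$:
\begin{enumerate}
\item[(a)] vertex $s$ has exactly $2^{s-1}$ phases, and their signs alternate, beginning with $+$;
\item[(b)] in each phase $S_s$ traverses the whole path for that sign, and $s$ makes no other switches.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that (a) implies (b) for each $s$. A switch at $s$ requires $D_s\ne0$ and preserves $D_s$, so it takes place within a phase. At the last time of a phase, $s$ is not improvable: either the run stops, or the next switch changes $D_s$ and so is made at a vertex lower than $s$. Hence, if $S_s$ begins a phase at the start of the path for that sign, it traverses the whole path. Initially $S_s=0$, the start of the positive path, and each of the two paths ends where the other starts. So (b) follows from the alternation in (a).

We now prove (a) by induction. It holds for $s=1$ because $D_1=1$. Suppose that (a), and hence (b), holds for some $s<n$. By \eqref{eq:order}, the factor $\frac12-w_{S_s}$ has signs
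\[
\begin{array}{ll}
+,\,0,\,-,\dots,- & \text{along the path for } D_s>0,\\
-,\,0,\,+ & \text{along the path for } D_s<0.
\end{array}
\]
In both cases \eqref{eq:D} shows that $D_{s+1}$ is positive, then zero, then negative. Outside the phases of $s$ it is zero. Thus each phase of $s$ yields exactly two phases of $s+1$, a positive one followed by a negative one, and there are no others.
\end{proof}

\begin{thm}\label{thm:main}
For all $n\ge2$ and $k\ge3$,
\[
\mathcal N(n,k)=(3+k)2^{n-2}-2=(3+k)2^{N/2-3}-2 .
\]
\end{thm}

\begin{proof}
We add up the path lengths using Lemma~\ref{lem:double}. Vertex $1$ makes $k-1$ switches. A vertex $1<s<n$ has $2^{s-2}$ phases of each sign, so it makes $2^{s-2}\big((k-1)+2\big)$ switches. Vertex $n$ makes one switch in each of its $2^{n-1}$ phases. The total is
\begin{multline*}
(k-1)+(k+1)(2^{n-2}-1)+2^{n-1}\\
=(3+k)2^{n-2}-2 .
\end{multline*}
The second expression follows from $n=N/2-1$.
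\end{proof}

\section{\textbf{Conclusion}}

The argument recovers the exact count of \cite{CDAK} for every admissible choice of the probabilities, and it also gives the number of switches at each vertex. It separates the two factors in the bound. The factor $2^n$ arises because every path crosses the midpoint once, and the factor $k$ comes from the length of a round trip.

\section{\textbf{Additional Result}}

Consul et al.\ report from experiments that making the extra actions at vertex $n$ stochastic, with ordered probabilities, raises the count to $2k$ for $n=2$ and its leading term to $(1+k)2^{N/2-2}$ in general. They leave this unproved. We specify such a modification and prove these figures for it.

Fix $0<r_2<\dots<r_{k-1}<1$. At vertex $n$, let action $a\ge2$ lead to $n-1$ with probability $r_a$, and to $n'$ otherwise.

\begin{thm}
For $n\ge2$ and $k\ge3$, SPI makes exactly $(1+k)2^{n-1}-2=(1+k)2^{N/2-2}-2$ switches on the modified MDP.
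\end{thm}

\begin{proof}
Lemma~\ref{lem:gap} is unaffected. At vertex $n$, equation \eqref{eq:Q} holds with the weights $0,\,1,\,1-r_2,\dots,1-r_{k-1}$, which are ordered in the same way as $w_0,\dots,w_{k-1}$. So vertex $n$ now has the same two paths as the other vertices, and the proof of Lemma~\ref{lem:double} applies word for word. The total is $(k-1)+(k+1)(2^{n-1}-1)=(1+k)2^{n-1}-2$.
\end{proof}

\end{document}
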